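# THE PRICE OF LEARNING HOW TO CACHE RESULTS IN STOCHASTIC COMPOSITE SIMULATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Result caching speeds up a composite simulation by re-using the outputs of component models, but the best pattern of re-use depends on unknown variances. We ask how closely a sequential procedure that knows only the network and its deterministic run costs can approach the optimally tuned scheme, in the worst case over models at a given budget. For $d$ models in series with costs $c_j$, set $H=\sum_j c_j/(c_j+\cdots+c_d)$. Every unbiased procedure loses a factor of at least $H$ in mean squared error, and every procedure loses at least $H/e$. A scheme that learns nothing loses at most $1.041H$ at large budgets. In branching networks the loss can grow without bound with the cost ratio $\kappa$. For estimating probabilities at large budgets, we give an unbiased procedure that loses $O_d((\log 2\kappa)^{2d})$ on every acyclic network. For a family of networks with $2r+2$ components, we show that the optimal loss in this setting has exact order $(\log\kappa)^r/(\log\log\kappa)^{r-1}$.

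## 1 INTRODUCTION

In this paper, we study the limits of *result caching* (RC), which Haas (2014) introduced for composite simulations whose components communicate by exchanging data. For two models in series, RC pairs $n$ downstream runs with about $\alpha n$ upstream runs. Haas computes the resulting cost–variance product $g(\alpha)$, in the framework of Glynn and Whitt (1992), and optimizes the replication fraction $\alpha$. Kahalé (2020) studies a related optimization for long chains.

The optimal fraction depends on variances that must themselves be found by simulation. Haas suggests pilot runs, and also procedures that revise the execution plan as observations accumulate. We determine how much of the tuned efficiency such procedures can guarantee, both for models in series and for the acyclic networks that Haas proposes as the next step.

In stratified sampling, adaptive allocation attains the optimal variance asymptotically for a fixed model (Étoré and Jourdain 2010), with finite-sample bounds under tail assumptions (Carpentier et al. 2015). For two-arm experiments, Zhao (2023) gives a competitive analysis in which equal allocation loses a factor of 2, and Cai and Rafi (2024) show that small pilots can be harmful. Closest to our setting is a recent study of two-stage sampling with binary output (arXiv:2612.33988, 2026). At one cost ratio, it gives an unbiased design within a factor 1.744 of the tuned variance when the product of budget and probability lies in a narrow band. Our lower bounds cover every sequential procedure, and our upper bounds cover every value of the probability.

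The obstacle is an event too rare to be seen reliably, an idea that goes back to Bahadur and Savage (1956). The following example shows how it interacts with caching.

**Example 1** Let $M_1$ cost 99 and let $M_2$ cost 1. Exactly one of them occasionally causes a failure, and we want the failure probability. If $M_1$ is responsible, then $\alpha=1$ is best. If $M_2$ is responsible, then $\alpha$ should be near 0. Until a failure appears, a procedure must provide for both cases, and the first failure may come late. Theorem 1 shows that the fixed choice $\alpha=1/100$ loses a factor of at most 1.99 on every model with these costs. No unbiased procedure has a better guarantee, whatever its budget.

Our guarantees are uniform over models. The hardest model changes with the budget, so there is no conflict with limit theorems for a fixed model. We assume throughout that costs are known constants, that pilot runs are charged to the budget, and that a procedure can neither read the components' code nor set their seeds. We write $\log$ for the base-2 logarithm.

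## 2 RESULT CACHING FOR A NETWORK OF MODELS

A *network* is a directed acyclic graph on a set $\mathcal V$ of $d$ components, with a single sink $z$ and run costs $c_v>0$. A *model* specifies how each component $v$ computes its output from its parents' outputs and from independent noise $\xi_v$. The sink's output $Y$ has finite variance, and the goal is to estimate $\theta=E[Y]$. The model is *binary* if $Y\in\{0,1\}$.

Let $\mathrm{an}(v)$ consist of $v$ and its ancestors. Call a set *closed* if it contains all ancestors of its members, and let $\mathcal A$ be the family of nonempty closed sets.

A *design* $D$ is a finite list of replications, called *rows*, each of which uses one run of every component. Two rows may share a run of $v\ne z$, provided that they share the runs of all its ancestors. The cost $C(D)$ is the total cost of the distinct runs. An *$A$-cell* is a maximal set of rows that share all their runs in $A$. For real row weights $p_i$ summing to 1, set

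$$q_A(p)=\sum_{A\text{-cells }\Gamma}\Big(\sum_{i\in\Gamma}p_i\Big)^2 .$$

Let $f_A=E[Y\mid \xi_v,\ v\in A]$, and let $\max A$ be the set of members of $A$ that have no child in $A$. For $A\in\mathcal A$, define

$$w_A=\sum_{T\subseteq\max A}(-1)^{|T|}E[f_{A\setminus T}^2].\tag{1}$$

The ANOVA decomposition (Efron and Stein 1981) writes $Y$ as a sum of orthogonal terms indexed by sets $S\subseteq\mathcal V$, in such a way that the terms with $S\subseteq A$ sum to $f_A$. Thus $w_A$ is the total variance of the terms with $\max A\subseteq S\subseteq A$. It follows that $w_A\ge0$ and $\operatorname{Var}f_A=\sum_{B\in\mathcal A,\,B\subseteq A}w_B$. The outputs of two rows that share exactly the runs in $A$ have covariance $\operatorname{Var}f_A$, so

$$\operatorname{Var}\Big[\sum_ip_iY_i\Big]=\sum_{A\in\mathcal A}w_A\,q_A(p).\tag{2}$$

A *scheme* is a design with nonnegative weights. Our benchmark is the best scheme for the model at hand:

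$$g^*=\inf_{(D,p)}C(D)\sum_{A\in\mathcal A}w_A\,q_A(p).$$

For two models, $g^*$ equals Haas's $\inf_\alpha g(\alpha)$. Indeed, an upstream run with $k$ rows has cost–variance product at least $g(1/k)$. By Cauchy–Schwarz, combining independent groups cannot beat the best group.

A *procedure* with budget $c$ makes runs one at a time, on cached inputs that obey the sharing rule above, and never spends more than $c$. It may randomize, read all intermediate outputs, and return any function $\hat\theta$ of what it has seen. Its *loss* is the least $\rho$ such that

$$E[(\hat\theta-\theta)^2]\le\rho\,g^*/c\tag{3}$$

for all binary models on the network. Let $\rho(c)$ be the infimum of the loss over all procedures. Let $\rho_u(c)\ge\rho(c)$ be the infimum over procedures that are unbiased for all binary models. Lower bounds on these quantities apply also to any larger class of models.

## 3 EFFICIENCY LIMITS FOR MODELS IN SERIES

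Consider $M_1\to\cdots\to M_d$, and set

$$S_j=c_j+\cdots+c_d,\qquad H=\sum_{j=1}^d\frac{c_j}{S_j}.$$

Theorem 1 shows that $H$ governs the loss. The proof is in Appendix A.

**Theorem 1** *For models in series, the following hold.*

*(a) For every budget, $\rho_u(c)\ge H$ and $\rho(c)\ge H/e$.*

*(b) For all large $c$, a scheme chosen from the costs and budget alone satisfies (3) with $\rho=1.041H$ for all models of finite variance. If every $S_j/S_{j+1}$ is an integer, one can take $\rho=H+O(1/c)$, so that $\rho_u(c)\to H$.*

*(c) For every $\lambda>0$,*

$$\liminf_{c\to\infty}\rho(c)\ge\Big[1+\lambda-\lambda(H-1)\ln\Big(1+\frac1{\lambda H}\Big)\Big]^{-1}.$$

*For $d\ge2$ and small $\lambda$, the right side exceeds 1.*

The scheme in (b) makes the number of runs of $M_j$ proportional to $1/S_j$, up to rounding. For two models this means $\alpha=c_2/(c_1+c_2)$, and $H=1+c_1/(c_1+c_2)$. For equal costs $H\approx\ln d$, and for rapidly decreasing costs $H\approx d$.

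Thus learning can improve the worst-case guarantee by at most about 4% without bias, and by at most a constant factor with bias. Part (c) covers short chains, where $H/e<1$. In Example 1, taking $\lambda=1/12$ shows that even biased procedures lose a factor of at least 1.08 at large budgets.

## 4 EFFICIENCY LIMITS FOR BRANCHING NETWORKS

In a series, $H\le d$ regardless of the costs. In a general network, the loss also depends on the cost ratio $\kappa=\max_vc_v/c_z$. The next result, proved in Appendix B, bounds this dependence.

**Theorem 2** *There is a constant $B_d$ such that every network with $d$ components satisfies $\rho_u(c)\le B_d(\log2\kappa)^{2d}$ for all sufficiently large $c$.*

The exponent must grow linearly with $d$. To show this, define the *comb* of order $r\ge1$ as follows. It has a spine $a_1\to\cdots\to a_r$, a child $b_j$ of each $a_j$, and a further child $b_{r+1}$ of $a_r$. The sink has parents $b_1,\ldots,b_{r+1}$. Each $b_j$ costs $\kappa$, and every other component costs 1. Thus $d=2r+2$. The following theorem is proved in Appendix C.

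**Theorem 3** *For each $r\ge1$ there is a constant $B'_r$ such that, for the comb with $\kappa\ge4$ and all sufficiently large $c$,*

$$\frac1{B_r'}\,\frac{(\log\kappa)^r}{(\log\log\kappa)^{r-1}}\le\rho(c)\le\rho_u(c)\le B_r'\,\frac{(\log\kappa)^r}{(\log\log\kappa)^{r-1}}.$$

For $r=1$, a cheap scenario generator feeds two expensive models whose outputs are then combined. Even in this four-component network, the optimal loss is $\Theta(\log\kappa)$. Learning is nevertheless very useful here, since every scheme fixed in advance loses $\Omega(\sqrt\kappa)$; see Remark 1 in Appendix C.

The hard models fail only when several hidden conditions hold together. Each requires a particular shape of design before any failure is likely to be seen. The construction is suggested by the link between percolation and second moments in Lyons (1992).

## 5 SETTING THE WEIGHTS

The procedure behind the upper bounds in Theorems 2 and 3 fixes one design and learns only the weights. For $K\ge1$, call a design $D$ *$K$-universal* if it has finitely many weight vectors $p^1,\ldots,p^J$, possibly signed, with the following property. For every scheme $(D',p')$, some $j$ satisfies

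$$C(D)\,q_A(p^j)\le K\,C(D')\,q_A(p')\qquad\text{for all }A\in\mathcal A.\tag{4}$$

**Proposition 1** *If a $K$-universal design exists, then $\rho_u(c)\le4^{d+2}K$ for all sufficiently large $c$.*

When $\theta$ is bounded away from 0 and 1, a pilot can select $j$. When $\theta$ is tiny it cannot, so we select $j$ separately for each row whose output is 1. For $B\in\mathcal A\cup\{\emptyset\}$, put

$$Q_B^j=\sum_{A\in\mathcal A,\ A\supseteq B}q_A(p^j).$$

A *labeled batch* has three steps.

1. Execute $D$.
2. For each row $i$ with $Y_i=1$ and each $B$, make $T$ *probes*. A probe keeps the row's runs in $B$ and reruns every other component. Let $\hat f_B$ be the average probe output. Give the row the least label $j(i)$ that minimizes $\sum_BQ_B^j\hat f_B$.
3. Return $Z=\sum_{i:Y_i=1}p_i^{j(i)}$.

The joint law of a row's output and label does not depend on $i$, and each $p^j$ sums to 1. Hence $E[Z]=\theta$. Outcome-dependent weights of this kind are familiar from multiple importance sampling (Veach and Guibas 1995). The probes are affordable when $\theta$ is small, which is the case in which the pilot fails.

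## 6 CONCLUSION

The efficiency of optimally tuned result caching cannot be guaranteed by tuning during the simulation. For models in series, a rule based on costs alone is nearly the best unbiased procedure in the worst case. For probabilities in branching networks, learning can reduce a polynomial loss to a polylogarithmic one, and Theorem 3 gives the exact order of what remains for combs.

We have not determined the exact constant for biased procedures in series, or the largest exponent of $\log\kappa$ over all networks of a given size. The upper bounds for branching networks are proved only for binary outputs, and their constants and budget thresholds are too large for direct practical use.

## A PROOF OF THEOREM 1

In a *gate model*, each run of $v$ is independently *open* with probability $\pi_v$. A row or cell is open if all the runs that define it are open, and a row outputs 1 exactly when it is open. Thus $\theta=\prod_v\pi_v$.

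A procedure is *blind* if it sees only sink outputs. Its *null design* $D_0$ is the random design formed by the rows that it completes when all these outputs are 0. The first lemma holds for every network.

**Lemma 1** *Suppose that a procedure with budget $c$ has loss $\rho<\infty$. Then some blind procedure with budget $c$ satisfies (3) for all gate models. If $\psi$ is the probability that its null design contains an open row, then*

$$\rho g^*/c\ge\theta^2(1-\psi).\tag{5}$$

*If the original procedure is unbiased and $\theta>0$, then $\psi>0$ and*

$$\rho g^*/c\ge\theta^2(1/\psi-1).\tag{6}$$

*Proof.* We first hide the gates. Let each run of $v$ draw a uniform label $U\in[0,1)$ and, if $v\neq z$, output it together with all labels received. Declare the run open if $(k_vU\bmod1)<\pi_v$, where the positive integers $k_v$ are built into the sink. Every choice of these integers gives a binary model with the same $\theta$ and $g^*$ as the gate model.

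Choose the $k_v$ independently and uniformly from $\{1,\ldots,N\}$. The budget bounds the number of runs, so we may generate all labels in advance. Weyl's (1916) theorem states that $(kU_1,\ldots,kU_n)\bmod1$, for $k=1,2,\ldots$, is equidistributed whenever $1,U_1,\ldots,U_n$ are rationally independent. This condition holds almost surely. Hence, as $N\to\infty$, the joint law of labels and gates converges in total variation to the law under which they are all independent.

In the limit the procedure can generate the labels itself, and so it is blind. The bound (3) passes to the limit by truncation of the squared error. Unbiasedness also passes to the limit, because second moments are bounded.

The model with $Y\equiv0$ has $g^*=0$. The blind procedure therefore returns 0 almost surely when it sees only zeros. In any gate model, it sees only zeros exactly when $D_0$ has no open row. This gives (5). In the unbiased case, Cauchy–Schwarz gives $\theta^2\le\psi E[\hat\theta^2]$, and (6) follows. □

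For a series, let *model $j$* be the gate model with $\pi_j=\pi$ and all other gates always open. Use one run of each earlier component, followed by many independent runs of $M_j,\ldots,M_d$. This shows that

$$g^*\le S_j\,\pi(1-\pi).\tag{7}$$

**Lemma 2** *For a series and $\lambda c>S_1$, every procedure with finite loss $\rho$ satisfies*

$$\frac1\rho\le1+\lambda-\lambda(H-1)\ln\Big(1+\frac1{\lambda H}\Big)+\frac{S_1}c .$$

*Proof.* Take the blind procedure of Lemma 1, and postpone each run until a completed row needs it. Each step then makes new runs of $M_i,\ldots,M_d$ for some $i$, at cost $S_i$. In model $j$, the step reveals a new gate if $i\le j$ and reveals nothing otherwise. Let $N$ be the total number of gates revealed.

Put $n_j=c/S_j$ and $\beta=\lambda n_j>1$, and give $\pi$ the Beta$(1,\beta)$ prior. If $s$ of the revealed gates are open, the posterior is Beta$(1+s,\beta+N-s)$. The posterior mean of $(\hat\theta-\pi)^2/(\pi(1-\pi))$ is minimized at $\hat\theta=s/(\beta+N-1)$, with value $1/(\beta+N-1)$. By (3), (7), and Jensen's inequality, $\rho/n_j\ge1/(\beta+E[N])$. Writing $X=c-S_jN$, we obtain

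$$1/\rho\le1+\lambda-E[X]/c.\tag{8}$$

Now $X$ is the unspent budget plus one nonnegative term $S_i-S_j\mathbf 1\{i\le j\}$ for each step. We bound it below by counting only the contributions of steps begun, and budget left over, while all outputs are 0.

Fix the procedure's own randomness. Let $n_jx_j(t)$ be the number of runs of $M_j$ in the steps completed within cost $tc$ when all outputs are 0. The first $k$ gates are all closed with probability $\lambda/(\lambda+k/n_j)$. Hence the conditional mean of $X/c$ is at least

$$\int_0^1\frac{\lambda\,dt}{\lambda+x_j(t)}-\frac1{n_j}\sum_{0\le k<n_jx_j(1)}\frac{\lambda}{\lambda+k/n_j}\ \ge\ \int_0^1\frac{\lambda\,dt}{\lambda+x_j(t)}-\lambda\ln\Big(1+\frac{x_j(1)}\lambda\Big)-\frac{S_1}c .$$

Average over the randomness, and over $j$ with probabilities $c_j/(HS_j)$. Since $\sum_jc_jn_jx_j(t)\le tc$, the average of $x_j(t)$ is at most $t/H$. The right side is convex and decreasing in $x_j$, so its average is at least $\lambda(H-1)\ln(1+1/(\lambda H))-S_1/c$. Substitution in (8) completes the proof. □

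*Proof of Theorem 1.* Part (c) follows from Lemma 2.

For (a), let $N_j$ count the runs of $M_j$ in $D_0$. Since $\sum_jc_jN_j\le c$, some $j$ has $E[N_j]\le n:=c/(HS_j)$. In model $j$ we have $\psi\le n\pi$. For an unbiased procedure, (6) and (7) then give $\rho\ge H(1-n\pi)/(1-\pi)$, which tends to $H$ as $\pi\to0$.

For an arbitrary procedure, Jensen's inequality gives $1-\psi\ge(1-\pi)^n$. Taking $\pi=1/(n+1)$ in (5) and (7), we get

$$\rho\ge Hn\pi(1-\pi)^{n-1}=H(1+1/n)^{-n}\ge H/e.$$

For (b), write $w_j$ and $q_j$ for the quantities indexed by $\{1,\ldots,j\}$. A scheme with $m_j$ runs of $M_j$ costs at least $m_jS_j$ and has $q_j\ge1/m_j$. Hence

$$g^*\ge\sum_jw_jS_j.\tag{9}$$

Set $y_j=S_1/S_j$. In the integer case, take an evenly branching tree with $y_j$ runs of $M_j$ and equal row weights. It has cost $HS_1$ and variance $\sum_jw_jS_j/S_1$. Averaging $\lfloor c/(HS_1)\rfloor$ copies proves the claim.

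For general costs we use power-of-two rounding, in the spirit of Roundy (1985). For each $u\in\{0,1/G,\ldots,(G-1)/G\}$, take $\lfloor t2^{-u}\rfloor$ copies of the evenly branching tree with $2^{\lfloor u+\log y_j\rfloor}$ runs of $M_j$. Average within each group, and then equally over the $G$ groups.

As $t\to\infty$, group $u$ has asymptotically $ty_j2^{-\phi}$ runs of $M_j$, where $\phi$ is the fractional part of $u+\log y_j$. Letting $G\to\infty$ next, the cost–variance product converges, coefficient by coefficient in $w$, to

$$H\sum_jw_jS_j\int_0^12^{-\phi}d\phi\int_0^12^{\phi}d\phi=\frac{H}{2(\ln2)^2}\sum_jw_jS_j.$$

Since $1/(2(\ln 2)^2)<1.041$, the claim follows from (9) by fixing a large $G$ and choosing $t$ to fill the budget. □

## B PROOF OF THEOREM 2

We first prove Proposition 1 and then construct a universal design. Scale the costs so that $c_z=1$. A scheme with $n$ rows costs at least $n$ and has $q_A\ge1/n$. Every binary model therefore satisfies

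$$g^*\ge\theta(1-\theta).\tag{10}$$

**Lemma 3** *Let $D$ be $K$-universal, with cost $C$. There are $T$ and $\theta_0\in(0,1/2)$, independent of the model, such that the following holds whenever $\theta\le\theta_0$. A labeled batch has expected probe cost at most $C$, and $C\operatorname{Var}Z\le2\cdot4^dKg^*$.*

*Proof.* A row's probe noise is private to that row, so we may regard it as part of the sink's noise. Let $Y^j$ indicate that a row has output 1 and label $j$. Set $f_B^j=E[Y^j\mid\xi_v,\ v\in B]\ge0$, so that $\sum_jf^j_B=f_B$.

Apply the bilinear forms of (1) and (2) to $Z=\sum_j\sum_ip_i^jY_i^j$. The inner product of the $A$-cell weights of $p^j$ and $p^{l}$ is at most $(q_A(p^j)+q_A(p^{l}))/2$ in absolute value. With $B$ ranging over closed sets, including $\emptyset$, we get

$$\operatorname{Var}Z\le\sum_{A\in\mathcal A}\sum_{j,l}\frac{q_A(p^j)+q_A(p^{l})}2\sum_{B\subseteq A}E[f_B^jf_B^{l}]=E\Big[\sum_jY^j\sum_BQ_B^jf_B\Big].$$

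Let $\bar Q=\max_{j,B}Q^j_B$. The inner sum on the right, at the chosen label, exceeds its value at any fixed label by at most $\bar Q\sum_B|\hat f_B-f_B|$. Given the row's runs, each $|\hat f_B-f_B|$ has mean at most $T^{-1/2}$. Also, $E[Yf_B]=\theta^2+\operatorname{Var}f_B$. Thus, for every fixed $j$,

$$\operatorname{Var}Z\le\sum_{B\in\mathcal A}Q_B^j\operatorname{Var}f_B+2^d\bar Q\,(\theta^2+\theta T^{-1/2}).\tag{11}$$

Given a scheme $(D',p')$, choose $j$ as in (4). Because $p'\ge0$, we have $q_A(p')\le q_{A'}(p')$ whenever $A'\subseteq A$. Hence, summing over sets in $\mathcal A$,

$$C\sum_BQ_B^j\operatorname{Var}f_B=C\sum_{A'\subseteq B\subseteq A}w_{A'}\,q_A(p^j)\le4^dK\,C(D')\sum_{A'}w_{A'}\,q_{A'}(p').$$

Take the infimum over schemes. By (10), a large $T$ and a small $\theta_0$ make the last term of (11) at most $g^*/C$. The expected probe cost is a constant multiple of $\theta$, so it is at most $C$ after $\theta_0$ is decreased further. □

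*Proof of Proposition 1.* Let $P$ be the largest possible probe cost of one batch, and set $k=\lfloor(c-P)/(4C)\rfloor$. Run $k$ pilot copies of $D$. Use them to estimate $\theta$ by the average row output. Estimate also the variance of each *plain batch* $\sum_ip_i^jY_i$ by its sample variance. Then run $k$ new batches as follows.

- If the estimate of $\theta$ is at most $\theta_0/2$, use labeled batches.
- If it is at least $1-\theta_0/2$, use labeled batches for $1-Y$, and subtract their values from 1.
- Otherwise, use the plain batch with the smallest sample variance.

If probe spending exceeds $2kC$, use plain batches with weights $p^1$ from the next batch onward. Return the average of the $k$ new batches. The total cost is at most $c$. Each batch has conditional mean $\theta$ given the past, so the estimator is unbiased. Its variance is $k^{-2}$ times the sum of the expected conditional variances.

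Every type of batch has variance $O(g^*)$, uniformly over models. To see this, generate all possible probes in advance. The batch value is then a bounded function of a bounded number of Bernoulli$(\theta)$ outputs. It equals 0 if they are all 0, and 1 if they are all 1. Its variance is therefore $O(\min(\theta,1-\theta))$, and (10) applies.

By Chebyshev's inequality for bounded variables, the following hold with probability $1-O(1/k)$, uniformly over models:

- the pilot estimates $\theta$ to within $\theta_0/4$;
- it estimates each variance to within $\theta_0/(16C)$;
- the probe limit is not exceeded.

On this event, Lemma 3 covers the two labeled cases. In the plain case, (10) gives $g^*\ge\theta_0/8$, so by (4) the selected variance is at most $(K+1)g^*/C$. Since $c/k\to4C$, the loss is at most $8\cdot4^dK+o(1)$. □

To construct universal designs, we use entropy to bound what any scheme can achieve, as in the projection inequalities of Chung et al. (1986). Given a scheme $(D',p')$ of cost $C'$, draw a row according to $p'$. For $A\subseteq\mathcal V$, let $h(A)$ be the entropy of the list of runs that the row uses in $A$. Then $h$ is nondecreasing and submodular. With $\gamma_v=\log\max(c_v,1)$, we have

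$$q_A(p')\ge2^{-h(A)},\qquad h(\mathrm{an}(v))\le\log C'-\gamma_v.\tag{12}$$

The first bound is Jensen's inequality. The second holds because the number of runs of $v$ is at most $C'/c_v$, and also at most the number of rows.

The next lemma uses the weights of Smolyak (1963), as in multi-index Monte Carlo (Haji-Ali et al. 2016), with a polymatroid (Edmonds 1970) as the index set.

**Lemma 4** *Every network has a $K$-universal design with $K=O_d((\log2\kappa)^{2d})$.*

*Proof.* Let $\mathcal P$ be the polyhedron of nonnegative, nonincreasing, supermodular set functions $F$ satisfying $F(\mathrm{an}(v))\ge\gamma_v$ for all $v$. Each vertex solves a nonsingular linear system. Its matrix comes from a finite list depending only on $d$, and its right side has entries in $[0,\log\kappa]$. So some integer $M=O_d(\log2\kappa)$ bounds all coordinates of all vertices.

For $k\in\mathbb Z_{\ge0}^{\mathcal V}$, write $k(A)=\sum_{v\in A}k_v$. Let the rows of $D$ be the points in the union of the boxes $\prod_v\{1,\ldots,2^{k_v}\}$, taken over all $k$ with

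$$k(\mathrm{an}(v))\le M-\gamma_v\quad\text{for all }v.\tag{13}$$

Two points share the run of $v$ when they agree on $\mathrm{an}(v)$. There are at most $(M+1)^d$ boxes, and each costs at most $d2^M$. Hence $C(D)\le d(M+1)^d2^M$.

Now fix a scheme $(D',p')$. By (12), $\log C'-h$ lies in $\mathcal P$. A polyhedron in the nonnegative orthant is the sum of the convex hull of its vertices and a cone of nonnegative vectors (Schrijver 1986, Chapter 8). Thus some $F\in\mathcal P$ satisfies $F\le M$ and $F\le\log C'-h$. The function $R=M-F$ is nonnegative, nondecreasing, and submodular. Set

$$\mathcal E=\{k\in\mathbb Z_{\ge0}^{\mathcal V}:k(S)\le R(S)\text{ for all }S\subseteq\mathcal V\}.$$

Every member of $\mathcal E$ satisfies (13).

Let $u_l$ be the uniform probability vector on $\{1,\ldots,2^l\}$. Put $\Delta_0=u_0$, and $\Delta_l=u_l-u_{l-1}$ for $1\le l\le M$. Define

$$p=\sum_{k\in\mathcal E}\bigotimes_v\Delta_{k_v}.$$

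These weights are supported on $D$. They sum to 1, because $0\in\mathcal E$ and $\Delta_l$ sums to 0 for $1\le l\le M$. Only finitely many such $p$ can arise.

Put $\Delta_{M+1}=-u_M$. The vectors $\Delta_1,\ldots,\Delta_{M+1}$ are orthogonal, satisfy $\|\Delta_l\|^2\le2^{1-l}$, and sum to $-\Delta_0$. Summing $p$ over the coordinates outside $A$ removes every $k$ not supported in $A$. Substituting for $\Delta_0$ then shows that the vector of $A$-cell weights is

$$\sum_{k\in\{1,\ldots,M+1\}^A}\chi(k)\bigotimes_{v\in A}\Delta_{k_v},\qquad\chi(k)=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\,\mathbf 1\{k^S\in\mathcal E\},$$

where $k^S$ equals $k$ on $S$ and 0 elsewhere.

We claim that $\chi(k)=0$ if $k(A)\le R(A)$. Call $S\subseteq A$ *violated* if $k(S)>R(S)$. By monotonicity of $R$, we have $k^S\in\mathcal E$ exactly when $S$ contains no violated set.

Suppose that $U$ is violated and that $S\not\subseteq U$ is a minimal violated set. Then $U\cap S$ is not violated, so supermodularity of $k-R$ shows that $U\cup S$ is violated. Every nonempty union of minimal violated sets is therefore violated. If $A$ is not violated, some $v\in A$ lies in no minimal violated set. The terms of $\chi(k)$ then cancel in pairs on adding or removing $v$, which proves the claim.

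By orthogonality, the bound $|\chi|\le2^d$, and (12),

$$q_A(p)\le8^d(M+1)^d\,2^{-R(A)}\le8^d(M+1)^d\,2^{-M}C'q_A(p').$$

Thus (4) holds with $K=d\,8^d(M+1)^{2d}$. □

*Proof of Theorem 2.* Apply Proposition 1 to the design of Lemma 4. □

## C PROOF OF THEOREM 3

Implied constants in this appendix depend only on $r$. Apart from $\mathcal V$, the nonempty closed sets of the comb are

$$A_{j,I}=\{a_1,\ldots,a_j\}\cup\{b_i:i\in I\},\qquad\text{where }\min(i,r)\le j\text{ for all }i\in I.$$

For the sequences $k$, $s$, and $y$ below, the entry with index $r+1$ is defined to equal the entry with index $r$.

**Lemma 5** *Let $L=\log\kappa\ge2$. For all large $c$, we have $\rho(c)=\Omega(L^r/(\log L)^{r-1})$.*

*Proof.* Let $\mathcal K$ be the set of integer vectors with $L/r\ge k_1\ge\cdots\ge k_r\ge0$. Then $|\mathcal K|\ge(L/r)^r/r!$. For $k\in\mathcal K$, put $s_j=2^{k_j}$. For a small $\eta>0$ to be chosen, consider the gate model

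$$\pi_{a_1}=\eta s_1,\qquad\pi_{a_j}=s_j/s_{j-1}\ \ (j\ge2),\qquad\pi_{b_i}=1/s_i,\qquad\pi_z=1.$$

Write $\pi_A=\prod_{v\in A}\pi_v$. An $A_{j,I}$-cell is open with probability

$$\pi_{A_{j,I}}=\eta s_j\Big/\prod_{i\in I}s_i.\tag{14}$$

We first bound $g^*$. Take one run of $a_1$. For every other $v\ne z$, take $1/\pi_v$ runs of $v$ for each run of its parent. Use every consistent combination as a row, with equal weights. Each $b_i$ has $s_1$ runs, and there are $s_1\prod_{j\le r}s_j\le s_1\kappa$ rows. The cost is therefore at most $d\kappa s_1$. For every $A\in\mathcal A$, we have $q_A=\pi_A/(\eta s_1)$ and $w_A\le E[f_A^2]=\theta^2/\pi_A$. Hence

$$g^*\le d\,2^d\kappa\,\theta^2/\eta.\tag{15}$$

Next we bound $\psi$ for the null design of Lemma 1. This design has at most $m=c/\kappa$ runs of the $b_i$ in total. For a spine run $\sigma$, let $t(\sigma)$ count those that descend from $\sigma$. At each spine level, $\sum_\sigma t(\sigma)\le m$.

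Put $W=L^r$. Call a run $\sigma$ of $a_j$, where $j<r$, *heavy* if $t(\sigma)>Ws_j$. There are at most $m/(Ws_j)$ heavy runs at level $j$. By (14), the probability of an open row through some heavy run is at most $(r-1)\eta m/W$.

Now consider a run $\sigma$ of $a_r$ with no heavy ancestor. Let $t_1,\ldots,t_r$ be the values of $t$ along its spine. The rows through $\sigma$ are covered by each of the following:

- one $A_{r,\emptyset}$-cell;
- at most $t_r^2$ cells for $A_{r,\{r,r+1\}}$;
- at most $t_jt_r$ cells for $A_{r,\{j,r\}}$, for any $j<r$.

By (14), the probability that one of these rows is open is at most

$$\eta\,t_r\min\Big\{\frac{s_r}{t_r},\ \frac{t_r}{s_r},\ \min_{j<r}\frac{t_j}{s_j}\Big\}.$$

Runs $\sigma$ with $t_j<s_j/W$ for some $j<r$ contribute at most $\eta m/W$ in total. Each remaining run has $|k_j-\log t_j|\le\log W$ for all $j<r$. For a fixed $\sigma$, at most $(2\log W+1)^{r-1}$ choices of $(k_1,\ldots,k_{r-1})$ satisfy this condition. Moreover, $\sum_{k_r}\min(s_r/t_r,t_r/s_r)\le4$.

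The law of $D_0$ does not depend on $k$ or $\eta$. Averaging over $D_0$ and over $k\in\mathcal K$ gives

$$\frac1{|\mathcal K|}\sum_k\psi(k)\le\eta m\delta,\qquad\delta:=\frac rW+\frac{4(2\log W+1)^{r-1}}{|\mathcal K|}=O\Big(\frac{(\log L)^{r-1}}{L^r}\Big).$$

Choose $\eta=1/(2m\delta)$. For large $c$, this satisfies $\eta s_1\le1$ for all $k$. Some $k$ then has $\psi\le1/2$, and (5) and (15) give $\rho\ge1/(d\,2^{d+2}\delta)$. □

**Lemma 6** *Let $L=\lceil\log\kappa\rceil\ge2$ and $\ell=\lfloor\log L\rfloor$. The comb has an $O(L^r/\ell^{r-1})$-universal design.*

*Proof.* Given a scheme $(D',p')$ of cost $C'$, put $y_j=\log(C'/\kappa)-h(A_{j,\emptyset})$. By (12), $y_1\ge\cdots\ge y_r\ge0$, and the conditional entropy of the run of $b_i$ given its ancestors is at most $y_i$. Subadditivity and (12) give $C'q_{\mathcal V}(p')\ge1$ and

$$C'q_{A_{j,I}}(p')\ge\Phi_{j,I}(y):=\max\{\kappa\,2^{\,y_j-\sum_{i\in I}y_i},\,1\}.\tag{16}$$

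Call $y_1-y_2,\ldots,y_{r-1}-y_r,y_r$ the *gaps* of $y$. Replace each gap $x$ by $\min(\lfloor x\rfloor,L)$. The new gaps define integers $rL\ge k_1\ge\cdots\ge k_r\ge0$, and

$$\Phi_{j,I}(k)\le2^{r(r+1)}\Phi_{j,I}(y).\tag{17}$$

For $I=\emptyset$, this holds because $k_j\le y_j$. Otherwise, $\sum_Iy_i-y_j$ is a combination of gaps with integer coefficients in $[0,r+1]$. If a gap with a positive coefficient was cut to $L$, then $\Phi_{j,I}(k)=1$. If not, the combination fell by at most $r(r+1)$.

We now build one design that serves all such $k$. Put $n=2^{rL+\ell}$. For each nonincreasing sequence $(\tilde k_1,\ldots,\tilde k_{r-1})$ of multiples of $\ell$ in $[0,rL+\ell)$, make a separate *block* as follows. For $r=1$ there is one block.

1. For $j<r$, create $N_j=2^{\ell-\tilde k_j}n$ runs of $a_j$, numbered from 0. For $j\ge2$, run $l$ uses run $l\bmod N_{j-1}$ of $a_{j-1}$, as in Haas's cyclic scheme. Attach $2^{\tilde k_j}$ runs of $b_j$ to each run of $a_j$.
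2. For each $k_r\in\{0,\ldots,rL\}$, create a *group* of $N_r=2^{-k_r}n$ new runs of $a_r$, attached by the same cyclic rule. Give each of them $2^{k_r}$ runs of $b_r$ and $2^{k_r}$ runs of $b_{r+1}$.
3. For each group, form $\lceil\kappa n\rceil$ rows independently. Each row chooses a uniform run of $a_r$ from the group, chooses compatible runs of the $b_i$ independently and uniformly, and makes a new sink run.

Discard unused runs. Each group defines a weight vector that is uniform on its rows. By Markov's inequality and a union bound, we can fix the rows of each group so that every $q_A$ is at most $2^d$ times its expectation.

A block costs $O(\kappa n(2^\ell+L))=O(\kappa nL)$, and there are $O((L/\ell)^{r-1})$ blocks. Hence

$$C(D)=O(\kappa n\,L^r/\ell^{r-1}).\tag{18}$$

Given $k$, round $k_1,\ldots,k_{r-1}$ up to multiples of $\ell$, and take group $k_r$ in the resulting block. All the $N_j$ are powers of two. A random row's run of $a_j$ is therefore uniform on $\min(N_j,N_r)\ge2^{-k_j}n$ values. Given the spine, its run of $b_i$ is uniform on at least $2^{k_i}$ values. Thus the group's weights satisfy $q_{\mathcal V}\le1/(\kappa n)$ and

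$$q_{A_{j,I}}\le2^d\Big(\frac{2^{\,k_j-\sum_Ik_i}}n+\frac1{\kappa n}\Big)\le\frac{2^{d+1}\,\Phi_{j,I}(k)}{\kappa n}.$$

Together with (16)–(18), this gives (4). □

*Proof of Theorem 3.* Lemma 5 gives the lower bound. Lemma 6 and Proposition 1 give the upper bound. □

**Remark 1** For $r=1$, every fixed scheme has loss $\Omega(\sqrt\kappa)$. Let $C$ be its cost, and put $A=\{a_1\}$ and $B=\{a_1,b_1,b_2\}$. Submodularity and (12) give $C^2q_Aq_B\ge\kappa^2$. If $Y$ is a fair coin tossed at $a_1$, then $g^*=O(\kappa)$, so the loss is $\Omega(Cq_A/\kappa)$. If $Y$ is the parity of fair coins tossed at $b_1$ and $b_2$, then a $\lceil\kappa\rceil\times\lceil\kappa\rceil$ grid gives $g^*=O(1)$, so the loss is $\Omega(Cq_B)$. The product of these two bounds is $\Omega(\kappa)$.
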